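# The Discrete Gaussian and the zCDP–RDP Gap: Least Information Loss and Worst-Case Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-concentrated differential privacy (zCDP) replaces the Rényi differential privacy (RDP) curve by a line. The gap between the two is zero for Gaussian noise and positive for discrete Gaussian noise. We show that the discrete Gaussian exactly solves two extremal problems for this gap.

First, at every zCDP parameter and every integer query change, no unimodal integer noise has a smaller maximal gap. Up to translation, every other log-concave integer noise has a strictly larger one. Second, consider all pairs of distributions with the same zCDP parameter as the discrete Gaussian counting mechanism and no larger maximal gap in either direction. Among them, the discrete Gaussian is the least private at every vertex of its trade-off function and the most private at every breakpoint of its privacy profile.

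As a consequence, a gap of at most $\eta$ determines the privacy profile only to order $1/\log(1/\eta)$, and we find the sharp constants on both sides. A gap of about $10^{-8}$ can conceal an attack that is $11\%$ more powerful than the best attack on Gaussian noise.

## 1 Introduction

The privacy of a pair of output distributions can be described by its $(\varepsilon,\delta)$ profiles, its trade-off function (Dong et al., 2022), its privacy-loss distribution (PLD), or its RDP curve (Mironov, 2017). Su et al. (2026) show that these descriptions determine one another under a moment condition. They also introduce the *information gap* $\Gamma$, which measures what is discarded when the RDP curve is summarized by the zCDP parameter $\rho$ (Bun and Steinke, 2016).

For Gaussian noise the gap vanishes. Integer-valued releases, such as those of the 2020 U.S. Census, use the discrete Gaussian instead (Canonne et al., 2020). Su et al. find that its gap oscillates periodically in the Rényi order, with height about $4e^{-2\pi^2\sigma^2}$ at scale $\sigma$. This raises two questions:

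1. Is this loss unavoidable for integer noise, or does zCDP describe some other integer noise more faithfully?
2. How far from Gaussian can the exact privacy of a mechanism be when its gap is this small?

**Our Contributions.** The discrete Gaussian is the answer to both questions.

- **Least information loss.** The discrete Gaussian minimizes the maximal gap among unimodal integer noise distributions with a given $\rho$. It is the only log-concave minimizer (Theorem 2.1). Without unimodality, the gap can be arbitrarily small (Example 2.2).
- **Worst-case privacy at a given gap.** If the gap of an arbitrary pair stays within the range of the discrete Gaussian gap, its privacy curves interlace with those of the discrete Gaussian (Theorem 3.1). The bounds have no error term and are attained.
- **The cost of a nearly zero gap.** For every $\rho$ and $\varepsilon$, we find the largest and smallest $\delta$ compatible with a gap of at most $\eta$, with exact leading constants as $\eta\to0$ (Corollary 3.2).

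**Related Work.** The closest work is Su et al. (2026). Their Proposition 4.6 computes the discrete Gaussian gap, and their Proposition 3.2 uses the gap to compare two *upper bounds* on $\varepsilon$. We minimize the gap over noise distributions and relate it to the *exact* privacy curves. Earlier optimality results for integer noise concern its magnitude (Awan and Ramasethu, 2023; Gilani et al., 2025).

The optimal conversions from RDP bounds to trade-off functions (Riess et al., 2026) and from zCDP to Gaussian differential privacy (Chen et al., 2026) use only upper bounds on the RDP curve. Their extremal pairs are binary and have unbounded gap. Theorem 3.1 also uses a lower bound on the curve. To our knowledge, neither of our two extremal problems has been studied.

Several of our tools are classical.

- Majorization by Hermite interpolation is the method of Chebyshev, Markov, and Stieltjes (Karlin and Studden, 1966). Comparison with an equioscillating function is modeled on Kolmogorov's comparison theorem.
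- Jensen's formula and Laurent series are applied to sums of Gaussian shifts by Gröchenig et al. (2018) and Baranov et al. (2022).
- The transform linking profiles to RDP curves is studied by Chourasia et al. (2025).
- The zeros of the discrete Gaussian gap reflect the indeterminacy of the lognormal moment problem (Leipnik, 1981), and logarithmic rates are familiar from Gaussian deconvolution (Carroll and Hall, 1988).

Cohn and Kumar (2007) and Faulhuber and Steinerberger (2023) prove extremal properties of equally spaced Gaussians among periodic configurations with equal weights. Our Lemma A.2 is of the same kind but applies to arbitrary positive measures.

## 2 The Smallest Gap for Integer Noise

All pairs $(P,Q)$ below are mutually absolutely continuous. Let $L=\log(dP/dQ)$ and $K(t)=\log\mathbb E_P[e^{tL}]$, so that $K(t)=tD_{1+t}(P\|Q)$ for $t>0$. Given $\rho>0$, put

$$\Gamma(t):=\rho t(t+1)-K(t).\tag{2.1}$$

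The optimal zCDP parameter of $(P,Q)$ is the smallest $\rho$ for which $\Gamma\ge0$ on $(0,\infty)$. For that choice, $\Gamma$ is the information gap. If $\Gamma$ is nonnegative and bounded on $(0,\infty)$, then $\rho$ is automatically optimal.

Fix an integer query change $r\ge1$ and define $\sigma>0$ by $\rho=r^2/(2\sigma^2)$. Write

$$g(y):=e^{-y^2/(2\sigma^2)},\qquad \Theta(u):=\sum_{k\in\mathbb Z}g(u-k),\qquad \eta_\sigma:=\log\frac{\Theta(0)}{\Theta(1/2)}.$$

The function $\Theta$ is even and $1$-periodic. By Poisson summation and Jacobi's triple product, it is strictly decreasing on $[0,1/2]$.

The discrete Gaussian pair with center $c\in\mathbb R$ is $Q_c\{k\}=g(k-c)/\Theta(c)$ and $P_c\{k\}=Q_c\{k-r\}$. Completing the square shows that for this pair (2.1) equals

$$\Gamma_c(t)=\log\frac{\Theta(c)}{\Theta(c+r(1+t))}.\tag{2.2}$$

Thus $(P_0,Q_0)$ has optimal parameter $\rho$ and maximal gap $\eta_\sigma$.

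A mass function $p$ on $\mathbb Z$ is *unimodal* if it is nondecreasing up to some point and nonincreasing afterwards. It is *log-concave* if $p_k^2\ge p_{k-1}p_{k+1}$ for all $k$.

**Theorem 2.1 (Least information loss).** *Let $Z$ have a positive mass function $p$ on $\mathbb Z$. Suppose that $P=\operatorname{Law}(Z+r)$ and $Q=\operatorname{Law}(Z)$ have optimal zCDP parameter $\rho=r^2/(2\sigma^2)$.*

*(a) If $p$ is unimodal, then*
$$\sup_{t>0}\Gamma(t)\ge\eta_\sigma .$$
*More precisely, for each $\eta<\eta_\sigma$ there is a number $\tau=\tau(r,\sigma,\eta)$, independent of $p$, such that every interval of length $\tau$ in $(0,\infty)$ contains a point $t$ with $\Gamma(t)>\eta$.*

*(b) If $p$ is log-concave and $\Gamma(t)\le\eta_\sigma$ for all sufficiently large $t$, then $p$ is an integer translate of the discrete Gaussian $Q_0$.*

**Remark.** The noise need not be symmetric, and only one direction of the gap is used. Since $\tau$ does not depend on $p$, part (a) already applies on a fixed bounded range of orders. The reason for the bound is that a monotone tail can produce, asymptotically, at most $r$ significant privacy-loss values per interval of length $2\rho$. The PLD therefore has holes as wide as those of the discrete Gaussian, and one such hole forces a gap of $\eta_\sigma$.

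Some shape condition is necessary.

**Example 2.2 (Unimodality cannot be dropped).** Let $r=1$. For every even $N\ge2$, there is a positive mass function on $\mathbb Z$ whose unit shift has the same PLD as the discrete Gaussian with scale $N\sigma$ and shift $N$. Its optimal parameter is $1/(2\sigma^2)$, and its maximal gap $\eta_{N\sigma}$ tends to zero as $N\to\infty$. This noise has infinitely many modes.

Proofs are given in Appendix A.

## 3 From the Gap to Exact Privacy Curves

We now allow arbitrary pairs. For $\varepsilon\in\mathbb R$ and $a\in[0,1]$, write

$$\delta_{P\|Q}(\varepsilon)=\sup_A\{P(A)-e^\varepsilon Q(A)\},\qquad T_{Q,P}(a)=\inf\{1-\mathbb E_P\phi:\mathbb E_Q\phi\le a\},$$

where $\phi$ ranges over randomized tests. We use (2.1) for all real $t$. For $t<-1$, the value $\Gamma(t)$ is the gap of the reversed pair $(Q,P)$ at $-1-t$. The interval $(-1,0)$ corresponds to Rényi orders in $(0,1)$.

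### 3.1 Comparison with the Discrete Gaussian

The trade-off function of $(Q_c,P_c)$ is piecewise linear with vertices at $a_k$, and the profile $\delta_{P_c\|Q_c}$ has breakpoints at $\varepsilon_k$, where

$$a_k:=Q_c\{k+1,k+2,\dots\},\qquad \varepsilon_k:=\frac{r(k-c-r/2)}{\sigma^2},\qquad k\in\mathbb Z.$$

**Theorem 3.1 (Exact comparison).** *Let $\rho=r^2/(2\sigma^2)$. Suppose that $(P,Q)$ satisfies one of the following conditions:*

*(i) $r=1$, $c=0$, and $0\le\Gamma(t)\le\eta_\sigma$ for all $t\notin[-1,0]$;*

*(ii) $r\ge1$, $c\in\mathbb R$, and $\min\Gamma_c\le\Gamma(t)\le\max\Gamma_c$ for all real $t$.*

*Then, for every $k\in\mathbb Z$,*

$$\text{(a)}\quad T_{Q,P}(a_k)\ge T_{Q_c,P_c}(a_k),\qquad\qquad \text{(b)}\quad \delta_{P\|Q}(\varepsilon_k)\ge\delta_{P_c\|Q_c}(\varepsilon_k).$$

**Remark.** Condition (i) says that both directions have parameter $\rho$ and gap at most $\eta_\sigma$. Part (a) limits an attacker, while part (b) guarantees some leakage. Geometrically, $T_{Q,P}$ passes on or above every vertex of the discrete Gaussian polygon and reaches the line through every edge. The pair $(P_c,Q_c)$ satisfies the hypotheses and attains all the bounds at once.

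For example, take $\rho=1/2$ and $\sigma=r=1$, so that $\eta_\sigma\approx1.07\times10^{-8}$. At type I error $a_3\approx1.353\times10^{-4}$, the largest power compatible with this gap is exactly $Q_0\{3,4,\dots\}\approx4.57\times10^{-3}$. Against Gaussian noise with the same $\rho$, the best power is about $4.12\times10^{-3}$.

### 3.2 Nearly Zero Gaps

Varying $r$ and $c$ extends the comparison to every $\rho$ and $\varepsilon$. Let $\mathcal G(\rho,\eta)$ be the class of pairs with optimal parameter $\rho$ and gap at most $\eta$ in both directions. No condition is imposed on orders in $(0,1)$. Put $\mu=\sqrt{2\rho}$, let $\delta_{\rm G}$ be the profile of $N(\mu,1)$ against $N(0,1)$, and let $\varphi$ be the standard normal density.

**Corollary 3.2 (Sharp effect of a small gap).** *Fix $\rho>0$ and $\varepsilon\ge0$, and put $J=\mu\varphi(\varepsilon/\mu-\mu/2)$. As $\eta\downarrow0$,*

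$$\sup_{\mathcal G(\rho,\eta)}\delta_{P\|Q}(\varepsilon)=\delta_{\rm G}(\varepsilon)+\frac{(\pi^2/12+o(1))\,J}{\log(1/\eta)},\qquad \inf_{\mathcal G(\rho,\eta)}\delta_{P\|Q}(\varepsilon)=\delta_{\rm G}(\varepsilon)-\frac{(\pi^2/6+o(1))\,J}{\log(1/\eta)}.$$

Thus halving the uncertainty about $\delta$ asymptotically requires squaring the gap. Proofs are given in Appendix B.

## 4 Discussion and Limitations

Among unimodal integer noise distributions, zCDP describes the discrete Gaussian most faithfully, and the remaining loss cannot be removed by changing the shape of the noise. A negligible gap makes zCDP and RDP accounting agree. It does not justify reporting the Gaussian trade-off function, and Theorem 3.1 gives the worst case of that error.

Theorem 2.1 concerns information loss and makes no claim about variance. Its constant $\tau$ comes from compactness and is not explicit. We prove uniqueness for log-concave noise and do not know whether it holds for all unimodal noise. Theorem 3.1 is exact at vertices and breakpoints, and for $r\ge2$ it uses orders in $(0,1)$. For general $(\rho,\eta,\varepsilon)$, our answer is asymptotic.

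## References

- J. Awan and A. Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343, 2023.
- A. Baranov, Y. Belov, and K. Gröchenig. Complete interpolating sequences for the Gaussian shift-invariant space. *Appl. Comput. Harmon. Anal.*, 2022.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- C. Canonne, G. Kamath, and T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.
- R. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 1988.
- Y.-W. Chen, A. Pandey, and J. Awan. Optimal conversion from zero-concentrated to Gaussian differential privacy. arXiv:2611.01218, 2026.
- R. Chourasia, U. Javaid, and B. Sikdar. Laplace transform interpretation of differential privacy. *FORC*, 2025.
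- H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
- J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
- M. Faulhuber and S. Steinerberger. Maximal polarization for periodic configurations on the real line. arXiv:2305.01532, 2023.
- A. Gilani, J. F. Gomez, S. Asoodeh, F. Calmon, O. Kosut, and L. Sankar. Optimizing noise distributions for differential privacy. arXiv:2504.14730, 2025.
- K. Gröchenig, J. L. Romero, and J. Stöckler. Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions. *Invent. Math.*, 2018.
- S. Karlin and W. Studden. *Tchebycheff Systems.* Interscience, 1966.
- R. Leipnik. The lognormal distribution and strong non-uniqueness of the moment problem. *Theory Probab. Appl.*, 1981.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- A. Riess, J. F. Gomez, F. Calmon, J. Schnabel, and G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562, 2026.
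- B. Su, Q. Yang, Y. Su, and C. Wang. Unifying privacy accounting: Information equivalence and information loss. arXiv:2610.02414, 2026.

## Appendix A. Proofs for Section 2

We write $\langle x\rangle$ for the unit point mass at $x$, and $C$ for constants that may change from line to line. Put $q=e^{-1/(2\sigma^2)}$. Then $g(y)=q^{y^2}$ and

$$g(y)\,q^{-jy}=q^{-j^2/4}\,g(y-j/2).\tag{A.1}$$

For $z\in\mathbb C\setminus\{0\}$, let $\Omega(z):=\prod_{k\ge1}(1-q^kz)^2(1-q^k/z)^2$. Then

$$g(y)\,\Omega(-q^{-y})\le Cq^{|y|},\qquad y\in\mathbb R.\tag{A.2}$$

Indeed, for $y\ge0$ we have $\Omega(-q^{-y})\le Cq^{-2\sum_{k\ge1}(y-k)_+}$ and $2\sum_{k\ge1}(y-k)_+=y^2-y+O(1)$. The case $y<0$ follows from $\Omega(z)=\Omega(1/z)$.

### A.1 Two Rigidity Lemmas

**Lemma A.1.** *Let $A_k$ be real with $|A_k|\le Ce^{C|k|}$, and put $H(u)=\sum_{k\in\mathbb Z}A_kg(u-k)$. If $(-1)^jH(j/2)\le0$ for every $j\in\mathbb Z$, then all $A_k$ vanish.*

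*Proof.* Expanding $H$ and shifting the summation index gives

$$\sum_{i\in\mathbb Z}H(i)\,g(\tfrac12-i)=\sum_{i\in\mathbb Z}H(\tfrac12-i)\,g(i).$$

The terms on the left are nonpositive and those on the right are nonnegative. Hence $H$ vanishes on $\frac12\mathbb Z$.

Write $H(u)=g(u)\Psi(e^{u/\sigma^2})$, where $\Psi(z)=\sum_kA_kg(k)z^k$ is holomorphic on $\mathbb C\setminus\{0\}$. Suppose that $\Psi\not\equiv0$, and let $m(u)$ be the mean of $\log|\Psi|$ over the circle $|z|=e^{u/\sigma^2}$. The bound on $A_k$ gives $m(u)\le u^2/(2\sigma^2)+O(u)$ as $u\to\infty$. By Jensen's formula, $m$ is convex and its slope increases by at least $1/\sigma^2$ at each point of $\frac12\mathbb Z$. Thus $m(u)\ge u^2/\sigma^2-O(u)$, a contradiction. ∎

**Lemma A.2 (One hole forces the lattice).** *Let $\nu$ be a positive measure on $\mathbb R$ with $\Theta(1/2)\le g*\nu\le\Theta(0)$ everywhere. If $\nu((a,a+1))=0$, then $\nu=\sum_{k\in\mathbb Z}\langle a+k\rangle$.*

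*Proof.* By translation, take $a=0$. Put

$$\Pi(z)=\Omega(z)\frac{1-z}{1-qz},\qquad F(y)=g(y)\,\Pi(q^{-y}).$$

The function $\Pi$ is $(1-z)(1-qz)$ times a square. Hence $F$ vanishes on $\mathbb Z$ and is positive at every other point outside $[0,1]$.

Every factor of $\Pi$ has the form $1-bz^{\pm1}$ with $b>0$, so its Laurent coefficients alternate in sign. By (A.1),

$$F(y)=\sum_{j\in\mathbb Z}(-1)^jc_j\,g(y-j/2),\qquad c_j\ge0.$$

The function $\sum_jc_jg(y-j/2)=g(y)\Pi(-q^{-y})$ is integrable by (A.2), so $\sum_jc_j<\infty$. Therefore

$$0\le\int F\,d\nu=\sum_j(-1)^jc_j\,(g*\nu)(j/2)\le\sum_j(-1)^jc_j\,\Theta(j/2)=\sum_{k\in\mathbb Z}F(k)=0.$$

It follows that $\nu$ is supported on $\mathbb Z$. Its masses are at most $\Theta(0)$, so Lemma A.1 applies to $A_k=\nu\{k\}-1$. ∎

### A.2 Proof of Theorem 2.1(a)

For a noise distribution $p$ as in the theorem, define

$$y_k:=\frac{\sigma^2}{r}\log\frac{p_{k-r}}{p_k}+\frac r2,\qquad w_k:=\frac{\Theta(0)p_k}{g(y_k)},\qquad \nu:=\sum_kw_k\langle y_k\rangle.$$

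Direct substitution gives

$$\Theta(0)p_k=w_kg(y_k),\qquad \Theta(0)p_{k-r}=w_kg(y_k-r),\qquad (g*\nu)(r(1+t))=\Theta(0)e^{-\Gamma(t)}.\tag{A.3}$$

In particular, $g*\nu\le\Theta(0)$ on $[r,\infty)$.

Suppose that $p$ is unimodal and $y_k>r/2$. Then $p_{k-r}>p_k$, so $p$ is nonincreasing from $k$ onward. Consequently,

$$w_{k'}\,g(y_{k'}-r)\le w_k\,g(y_k)\qquad\text{for all }k'\ge k+r.\tag{A.4}$$

**Lemma A.3 (Limits at large orders).** *Let $\nu_m$ be the measures associated with a sequence of unimodal noise distributions with parameter $\rho$. Suppose that $g*\nu_m\ge\Theta(1/2)$ on $[u_m-m,u_m+m]\subset(r,\infty)$. Along a subsequence, there is an $a\in\mathbb R$ with the following properties.*

1. *For every $u$, $(g*\nu_m)(u_m+u)\to\Theta(u-a)$.*
2. *For each $l\in\mathbb Z$, the $m$th distribution has an index $k_m(l)$ with $y_{k_m(l)}-u_m\to a+l$ and $w_{k_m(l)}\to1$. Moreover, $k_m(l+r)\equiv k_m(l)\pmod r$.*

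*Proof.* The upper bound on $g*\nu_m$ bounds the mass of unit intervals in $[r,\infty)$ uniformly. The mass to the left of $r$ contributes at most $\Theta(0)g(u-r)$ to $(g*\nu_m)(u)$ when $u\ge r$.

Split $\nu_m$ into $r$ parts according to $k\bmod r$, and translate by $-u_m$. Along a subsequence, the parts converge vaguely to measures $\nu^1,\dots,\nu^r$. Let $\nu^\infty$ be their sum. By the two bounds above, the convolutions with $g$ converge pointwise. Hence $\Theta(1/2)\le g*\nu^\infty\le\Theta(0)$ on $\mathbb R$.

Fix a residue class and a window of length at most $1/2$ at bounded distance from $u_m$. If $k<k'$ are in this class and $y_k,y_{k'}$ lie in the window, then (A.4) gives

$$w_{k'}/w_k\le g(y_k)/g(y_k-1/2)=o(1),$$

uniformly in $k,k'$. Thus the first such index carries a fraction $1-o(1)$ of the mass of the class in the window.

Now take two distinct points in the support of $\nu^i$ and small disjoint windows around them. Each window contains a point $y_k-u_m$ from this class whose weight is bounded above and away from zero. If the two indices are $k<k'$, then (A.4) forces $y_{k'}-r\ge y_k-o(1)$. Shrinking the windows shows that distinct points in the support of $\nu^i$ are at least $r$ apart.

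Among any $r+1$ consecutive atoms of $\nu^\infty$, two belong to the same $\nu^i$. Hence two adjacent atoms are at least $1$ apart, and Lemma A.2 gives $\nu^\infty=\sum_l\langle a+l\rangle$. This proves the first claim.

Each $\nu^i$ charges at most one of any $r$ consecutive atoms. Therefore each atom belongs to exactly one $\nu^i$, and the assignment is $r$-periodic. The first index of the appropriate class in a window around $u_m+a+l$ gives the second claim. ∎

*Proof of Theorem 2.1(a).* Suppose that no $\tau$ works. By (A.3), there is a sequence as in Lemma A.3 with $g*\nu_m\ge\Theta(0)e^{-\eta}>\Theta(1/2)$ on $[u_m-m,u_m+m]$. This contradicts the first claim of the lemma at $u=a+1/2$. ∎

### A.3 Proof of Theorem 2.1(b)

Log-concavity implies that $p$ is unimodal and that $y_k$ is nondecreasing. By hypothesis, Lemma A.3 applies with $\nu_m=\nu$ along a subsequence of any sequence $u_m\to\infty$. In particular, $y_k\to\infty$.

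**Step 1: $w_k\to1$ and $y_{k+1}-y_k\to1$.** Take any $n_m\to\infty$ and apply Lemma A.3 with $u_m=y_{n_m}$. Fix $l$, and put $k=k_m(l)$ and $k'=k_m(l+r)$. By (A.3), $p_{k'-r}/p_k=e^{o(u_m)}$. If $k'\ge k+2r$, log-concavity would instead give

$$\frac{p_{k'-r}}{p_k}\le\frac{p_{k+r}}{p_k}\le\frac{p_k}{p_{k-r}}=e^{-r(y_k-r/2)/\sigma^2}.$$

Hence $k'=k+r$ for large $m$. On any fixed range of $l$, the indices $k_m(l)$ are eventually increasing, so they are consecutive integers. For a large enough range, monotonicity of $y_k$ places $n_m$ and $n_m+1$ among them. Thus both limits hold along a subsequence of every sequence $n_m\to\infty$, which proves the step.

**Step 2: the weights control the positions.** Put $b_k=\log w_k$ and $s_k=\sup_{j\ge k}|b_j|$. By (A.3),

$$w_{k+r}\,g(y_{k+r}-r)=w_k\,g(y_k).\tag{A.5}$$

For large $k$, this reads

$$y_{k+r}-r-y_k=\beta_k(b_{k+r}-b_k),\qquad \beta_k:=\frac{2\sigma^2}{y_k+y_{k+r}-r}\downarrow0.$$

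By Abel summation, $y_k-k$ converges along each residue class and lies within $2\beta_ks_k$ of its limit. By Step 1, the limit is the same for all classes. Call it $-c$, and put $\xi_k=y_k-k+c$ for all $k$. Then $|\xi_k|\le2\beta_ks_k\le1/4$ for $k\ge k_0$, say.

Define

$$d_k(u):=w_kg(u-k-\xi_k)-g(u-k),\qquad \Delta(u):=\sum_kd_k(u)=(g*\nu)(u-c)-\Theta(u).$$

The hypothesis gives an integer $j_0\ge2(c+r)$ such that

$$(-1)^j\Delta(j/2)\le0\qquad\text{for all }j\ge j_0.\tag{A.6}$$

We also have

$$|d_k(u)-b_kg(u-k)|\le C(s_k+\beta_k)\,s_k\,g\Big(\frac{u-k}2\Big)\quad(k\ge k_0),\qquad \sum_{k<k_0}|d_k(u)|\le Cg(u/2)\quad(u\ge c).\tag{A.7}$$

The first bound follows from the mean value theorem. The second follows from $y_k\le y_{k_0}$ and $\sum_kw_kg(y_k)=\Theta(0)$.

**Step 3: $s_k=O(e^{-\lambda k})$ for every $\lambda>0$.** Suppose not. Then for some $\lambda$, the sequence $(s_ke^{\lambda k})_{k\ge k_0}$ has arbitrarily large running maxima. If one occurs at $k$ and $s_k=|b_{k'}|$ with $k'\ge k$, then one also occurs at $k'$. Hence there are $n_m\to\infty$ with

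$$|b_{n_m}|=s_{n_m}\ge e^{-\lambda n_m},\qquad s_{n_m+i}\le e^{\lambda|i|}s_{n_m}\quad\text{whenever }n_m+i\ge k_0.$$

Along a subsequence, $b_{n_m+i}/s_{n_m}\to A_i$ for every $i\in\mathbb Z$, where $|A_i|\le e^{\lambda|i|}$ and $|A_0|=1$. By (A.7) and dominated convergence,

$$\frac{\Delta(n_m+u)}{s_{n_m}}\longrightarrow\sum_iA_i\,g(u-i).$$

Now (A.6) and Lemma A.1 give $A_0=0$, a contradiction.

**Step 4: the perturbation vanishes.** Fix $n>\max(k_0,1)$ and put

$$\Pi(z)=\prod_{k\ge n}(1-q^{k+\xi_k}z)(1-q^kz)=\sum_{i\ge0}(-1)^i\pi_iz^i,\qquad \pi_i\ge0.$$

For $z>0$ we have $\Pi(-z)\le\Omega(-z)$. Applying (A.2) at $y=i/2$ therefore gives $\pi_i\le Cq^{i^2/4}$. For $j\ge j_0$, identity (A.1) yields

$$F_j(v):=g(v)\,q^{-jv}\,\Pi(q^{-v})=\sum_{i\ge0}(-1)^ic_{ij}\,g\Big(v-\frac{i+j}2\Big),\qquad 0\le c_{ij}\le C_jq^{-ij/2}.$$

By Step 3 and (A.7), $\sum_{i,k}c_{ij}|d_k((i+j)/2)|$ is finite. We may therefore exchange the sums to obtain

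$$\sum_{i\ge0}(-1)^ic_{ij}\,\Delta\Big(\frac{i+j}2\Big)=\sum_k\{w_kF_j(k+\xi_k)-F_j(k)\}.$$

The terms with $k\ge n$ vanish. Thus the right side equals $M(j)$, where

$$M(\zeta):=\int q^{-\zeta v}g(v)\,\Pi(q^{-v})\,\chi_n(dv),\qquad \chi_n:=\sum_{k<n}\big(w_k\langle k+\xi_k\rangle-\langle k\rangle\big).$$

By (A.6), $(-1)^jM(j)\le0$. Hence $M$ has a zero in every interval $[j,j+1]$ with $j\ge j_0$.

The measure $\chi_n$ is supported on $(-\infty,n-3/4]$, so $q^{n\zeta}M(\zeta)$ is bounded and holomorphic on $\operatorname{Re}\zeta>j_0$. Its zeros violate the Blaschke condition, and therefore $M\equiv0$. Since $\Pi(q^{-v})>0$ on the support of $\chi_n$, uniqueness of Laplace transforms gives $\chi_n=0$.

This holds for all large $n$. Hence $\nu=\sum_k\langle k-c\rangle$, and $w_k=1$ and $y_k=k-c$ for all large $k$. Suppose that these two identities hold for all $k\ge n$. By monotonicity, $y_{n-1}$ is the largest remaining atom of $\nu$, namely $n-1-c$. Then (A.5) gives $w_{n-1}=1$. By downward induction, $p_k=g(k-c)/\Theta(0)$ for all $k$. Summing over $k$ gives $\Theta(c)=\Theta(0)$, so $c\in\mathbb Z$. ∎

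### A.4 Proof of Example 2.2

Put $\lambda=1/(N\sigma^2)$ and $x=e^{-\lambda}$. Since $N$ is even, the target PLD is supported on $\lambda\mathbb Z$. Let $m_j$ be its mass at $j\lambda$ for $j\ge0$. By symmetry of the pair, its mass at $-j\lambda$ is $x^jm_j$.

We take $p_k=Bx^{n_k}$, where $B=(1-x)m_1$ and $(n_k)_{k\in\mathbb Z}$ is a path in the nonnegative integers. A step of the path from $n$ to $n'$ contributes PLD mass $Bx^n$ at $(n'-n)\lambda$. The path $n_k=|k|$ thus gives exactly the required masses at $\pm\lambda$.

For $j=0$ and each $j\ge2$, the greedy algorithm gives $m_j/B=\sum_{n\ge0}a_{jn}x^n$ with nonnegative integers $a_{jn}$. At height $n$ on the right half of the path, insert $a_{0n}$ steps $n\to n$ and, for each $j\ge2$, insert $a_{jn}$ round trips $n\to n+j\to n$. Since $m_j\to0$, only finitely many steps are inserted at each height. The resulting path produces the target PLD, and in particular $\sum_kp_k=1$. ∎

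## Appendix B. Proofs for Section 3

### B.1 An Interpolation Bound

**Lemma B.1.** *Let $\Psi$ be a Laurent polynomial with exponents in $[-2n,2n]$. Suppose that $|\Psi(q^{-k})|\le Be^{\lambda|k|}$ for $|k|\le n$, and that $|\Psi'(q^{-k})|\le Be^{\lambda|k|}$ for $0<|k|\le n$. Then $|\Psi(z)|\le CB\,\Omega(-|z|)$ for all $z\ne0$, where $C$ depends only on $q$ and $\lambda$.*

*Proof.* Put $\ell_k(z)=1-q^kz$ for $k>0$ and $\ell_k(z)=1-q^{|k|}/z$ for $k<0$. Let $\Omega_n=\prod_{0<|k|\le n}\ell_k^2$. The rational function $\Psi/\Omega_n$ is bounded at $0$ and $\infty$, so

$$\frac{\Psi}{\Omega_n}=\gamma_0+\sum_{0<|k|\le n}\Big(\frac{\gamma_k}{\ell_k}+\frac{\gamma_k'}{\ell_k^2}\Big).$$

At $z=q^{-k}$, the function $\Omega_n/\ell_k^2$ is at least $q^{-|k|(|k|-1)}\prod_{i\ge1}(1-q^i)^6$, and $z$ times its logarithmic derivative is $O(|k|)$. Hence $|\gamma_k|+|\gamma'_k|\le CBe^{C|k|}q^{k^2}$, which is summable in $k$. Evaluating at $z=1$ gives $|\gamma_0|\le CB$. Finally, $|\Omega_n(z)/\ell_k(z)^i|\le\Omega(-|z|)$ for $i=0,1,2$. ∎

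### B.2 Proof of Theorem 3.1

Replacing $c$ by $c-k$ leaves $\Gamma_c$ unchanged and relabels the outputs. We may therefore take $k=0$, allowing any integer $c$ in case (i).

Let $X=dP/dQ$ under $Q$, and let $X_c=dP_c/dQ_c$ under $Q_c$. Both have mean one and finite moments of every real order. The variable $X_c$ takes the values $x_k=e^{\varepsilon_k}$. Put $I_k=(x_k,x_{k+1})$ and

$$f(x):=\mathbb E(X-x)_+-\mathbb E(X_c-x)_+=\delta_{P\|Q}(\log x)-\delta_{P_c\|Q_c}(\log x).$$

Suppose that $R''$ is a finite combination of real powers and point masses on $(0,\infty)$. Taylor's formula at $1$ gives

$$\mathbb ER(X)-\mathbb ER(X_c)=\int_0^\infty f(x)\,R''(dx).\tag{B.1}$$

In particular, the continuous function $\hat f(\alpha):=\int_0^\infty x^{\alpha-2}f(x)\,dx$ satisfies

$$\alpha(\alpha-1)\hat f(\alpha)=e^{\rho\alpha(\alpha-1)}\big\{e^{-\Gamma(\alpha-1)}-e^{-\Gamma_c(\alpha-1)}\big\}.\tag{B.2}$$

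**Step 1: alternation.** Put $\alpha_j=(j/2-c)/r$. By (2.2), $\Gamma_c(\alpha_j-1)$ is the minimum of $\Gamma_c$ for even $j$ and its maximum for odd $j$. We remove two indices from $\mathbb Z$ to obtain a set $\mathcal J$ along which $\hat f(\alpha_j)$ is alternately nonpositive and nonnegative. It is nonpositive for large even $j$.

In case (ii), equation (B.2) gives $(-1)^j\hat f(\alpha_j)\le0$ when $\alpha_j\notin[0,1]$, and the reverse inequality when $\alpha_j\in(0,1)$. Remove the largest $j$ with $\alpha_j\le0$ and the largest $j$ with $\alpha_j\le1$.

In case (i), remove the indices with $\alpha_j=0$ and $\alpha_j=1/2$. The signs outside $[0,1]$ are as before, so it remains to check that $\hat f(1)\le0$. This follows by letting $\alpha\downarrow1$ in (B.2), since $\Gamma(t)\ge0$ for $t>0$ and $\Gamma_c(t)=O(t^2)$.

**Step 2: finite test functions.** For large $n$, consider the span of the $4n-1$ powers $x^{\alpha_j-2}$ with $j\in\mathcal J$ and $|j|\le2n$. Choose a nonzero $h_n$ in this span that satisfies the following $4n-2$ orthogonality conditions with respect to Lebesgue measure.

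- For part (a), $h_n$ is orthogonal to $1$ and $x$ on each $I_k$ with $-n\le k<n$ and $k\ne0$.
- For part (b), the same holds for $k\ne-1,0$, and $h_n$ is orthogonal to $x-x_0$ on each of $I_{-1}$ and $I_0$.

On each interval, $h_n$ has at least as many sign changes as there are conditions. By Descartes' rule of signs for real exponents, these $4n-2$ sign changes are all its positive zeros, and its coefficients alternate strictly. Choose the overall sign so that the last coefficient is positive. Step 1 then gives $\int h_nf\le0$. Moreover, $h_n$ is positive outside $[x_{-n},x_n]$ and has sign pattern $+,-,+$ on each interval carrying two conditions.

*Part (a).* Here $h_n>0$ on $I_0$. Normalize so that $\int_{I_0}h_n=1$, and put $\xi_n=\int_{I_0}xh_n(x)\,dx\in I_0$. Let $F_n''=h_n$ with $F_n(x_0)=F_n'(x_0)=0$, and put $R_n=F_n-(x-\xi_n)_+$. On $I_0$, the function $F_n$ is convex with endpoint tangents $0$ and $x-\xi_n$. Hence $R_n\ge0$ there.

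*Part (b).* Solve $R_n''=h_n$ on each side of $x_0$, with $R_n=R_n'=0$ at $x_{-1}$ and at $x_1$. Orthogonality gives $R_n(x_0\pm)=0$. The signs of $h_n$ are $+,-$ on $I_{-1}$ and $-,+$ on $I_0$. Hence $R_n>0$ on both intervals, and $R_n'$ jumps upward at $x_0$. Normalize this jump to one and put $\xi_n=x_0$.

In both parts, $R_n''=h_n-\kappa\langle\xi_n\rangle$, where $\kappa=1$ in (a) and $\kappa=-1$ in (b). Orthogonality gives $R_n(x_k)=0$ for $|k|\le n$ and $R_n'(x_k)=0$ for $0<|k|\le n$. On an interval with pattern $+,-,+$, the derivative $R_n'$ is first positive and then negative, so $R_n\ge0$ there. Outside $[x_{-n},x_n]$, convexity gives $R_n\ge0$. Thus $R_n\ge0$ everywhere, and (B.1) yields

$$\kappa f(\xi_n)+\mathbb ER_n(X)\le\mathbb ER_n(X_c).\tag{B.3}$$

**Step 3: $\mathbb ER_n(X_c)\to0$.** Put $z=(x/x_0)^{1/(2r)}$, so that $x=x_k$ corresponds to $z=q^{-k}$. Integrating $h_n$ twice gives

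$$R_n(x)+\kappa(x-\xi_n)_+=x^{\alpha_0}\Psi_n(z)+U_n(x).$$

Here $U_n\in\operatorname{span}\{1,x,x\log x\}$, and $\Psi_n$ is a Laurent polynomial with exponents in $[-2n,2n]$ and no term $z^j$ with $\alpha_j\in\{0,1\}$. No term $\log x$ arises, because $\alpha_j\ne0$ on $\mathcal J$.

Fix a norm on the three-dimensional span and put $B_n=1+\|U_n\|$. The interpolation conditions on $R_n$ and Lemma B.1 give

$$|\Psi_n(z)|\le CB_n\,\Omega(-|z|).\tag{B.4}$$

Since $Q_c\{k\}x_k^{\alpha_0}$ is a constant multiple of $g(k)$, estimate (A.2) now gives

$$\mathbb ER_n(X_c)=\sum_{|k|>n}Q_c\{k\}R_n(x_k)\le CB_nq^n.$$

It remains to show that $B_n$ is bounded. Suppose that $B_n\to\infty$ along a subsequence. By (B.4) and Montel's theorem, along a further subsequence $R_n/B_n$ converges pointwise to

$$R(x)=x^{\alpha_0}\Psi(z)+U(x)\ge0.$$

Here $\|U\|=1$, and $\Psi$ is holomorphic on $\mathbb C\setminus\{0\}$ with the same terms missing.

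The functions $R_n$ do not depend on $(P,Q)$, and the continuous Gaussian pair has $\Gamma\equiv0$ and satisfies the hypotheses. For that pair, (B.3) gives $\mathbb ER_n(X)\le1+CB_nq^n$ with $X$ lognormal. Fatou's lemma then forces $R\equiv0$.

Consequently, the entire function $s\mapsto e^{-\alpha_0s}U(e^s)$ has period $4\pi ir$. It is bounded on the imaginary axis, so $U$ has no $x\log x$ term. Periodicity then gives $2r\alpha_0\in\mathbb Z$. Thus $\Psi$ is a nonzero combination of the two missing terms, a contradiction.

**Step 4: conclusion.** By (B.3), $\limsup_n\kappa f(\xi_n)\le0$. In part (b), this says that $f(x_0)\ge0$, as required.

In part (a), a limit point $\xi\in[x_0,x_1]$ of $(\xi_n)$ satisfies $f(\xi)\le0$. Every test with $\mathbb E_Q\phi\le a_0$ therefore has

$$\mathbb E_P\phi\le\xi a_0+\mathbb E(X-\xi)_+\le\xi a_0+\mathbb E(X_c-\xi)_+=P_c\{1,2,\dots\}=1-T_{Q_c,P_c}(a_0).\qquad∎$$

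### B.3 Proof of Corollary 3.2

Let $r\to\infty$, with $\sigma=r/\mu$ and $\omega=e^{-2\pi^2\sigma^2}$. Poisson summation gives

$$\Theta(u)=\sqrt{2\pi}\,\sigma\{1+2\omega\cos(2\pi u)+O(\omega^4)\},\tag{B.5}$$

and the expansion may be differentiated in $u$.

The function $(\varphi(v-\mu)-e^\varepsilon\varphi(v))_+$ has integral $\delta_{\rm G}(\varepsilon)$ and a single kink, where its derivative jumps by $J$. Up to a factor $1+O(\omega)$, the value $\delta_{P_c\|Q_c}(\varepsilon)$ is its Riemann sum over the points $(k-c)/\sigma$. The Euler–Maclaurin formula gives, uniformly in $c$,

$$\delta_{P_c\|Q_c}(\varepsilon)=\delta_{\rm G}(\varepsilon)-\frac{J}{2\sigma^2}\Big(\theta^2-\theta+\frac16\Big)+O(\sigma^{-3}).\tag{B.6}$$

Here $\theta=\sigma^2(\varepsilon_k-\varepsilon)/r\in[0,1)$, where $\varepsilon_k$ is the first breakpoint at or above $\varepsilon$. The correction ranges from $-J/(12\sigma^2)$ at $\theta=0$ to $J/(24\sigma^2)$ at $\theta=1/2$. These are the claimed terms when $2\pi^2\sigma^2\sim\log(1/\eta)$.

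**Orders in $(0,1)$.** For a pair in $\mathcal G(\rho,\eta)$, the function $G(\zeta)=e^{-\rho\zeta(\zeta+1)}\mathbb E_Pe^{\zeta L}-1$ is entire. It satisfies $|G|\le\eta$ on the two rays $\mathbb R\setminus(-1,0)$, and $|G|\le1+e^{\rho(Y^2+1/4)}$ on the strip $|\operatorname{Im}\zeta|\le Y$.

Apply the two-constants theorem in this strip slit along the rays. As $Y\to\infty$, the harmonic measure of the rays tends to one uniformly on $(-1,0)$. Hence $\sup_{\mathbb R}|\Gamma|\le\eta^{1-o(1)}$ uniformly over the class.

**The two bounds.** We can therefore choose $r$ so that $2\pi^2\sigma^2\sim\log(1/\eta)$ and $\sup_{\mathbb R}|\Gamma|\le\omega\sigma^{-7}$ throughout the class. By (B.5), condition (ii) of Theorem 3.1 holds for every $c$ at distance at least $\sigma^{-3}$ from $\frac12\mathbb Z$. Call such $c$ admissible.

Choose an admissible $c$ with $\theta\le2\sigma^{-3}$. Profiles are $1$-Lipschitz in $\varepsilon$, so Theorem 3.1(b) and (B.6) give

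$$\delta_{P\|Q}(\varepsilon)\ge\delta_{\rm G}(\varepsilon)-\frac{J}{12\sigma^2}-O(\sigma^{-3}).$$

For the upper bound, the map $c\mapsto Q_c\{1,2,\dots\}$ increases from $0$ to $1$ and is $1$-Lipschitz for large $\sigma$. For any event $A$ with $0<Q(A)<1$, there is thus an admissible $c$ with $Q(A)\le a_0\le Q(A)+2\sigma^{-3}$. Theorem 3.1(a) gives

$$P(A)\le P_c\{1,2,\dots\}\le e^\varepsilon a_0+\delta_{P_c\|Q_c}(\varepsilon).$$

By (B.6), $\delta_{P\|Q}(\varepsilon)\le\delta_{\rm G}(\varepsilon)+J/(24\sigma^2)+O(\sigma^{-3})$.

**Sharpness.** Mix both $P_c$ and $Q_c$ with the same point mass outside $\mathbb Z$, giving it weight $\lambda$. The resulting pair satisfies

$$e^{-\Gamma(t)}-1=(1-\lambda)\big(e^{-\Gamma_c(t)}-1\big)-\lambda\big(1-e^{-\rho t(t+1)}\big).$$

For $t\notin[-1,0]$, put $m(t)=\min\{1,t(t+1)\}$. Since $\Gamma_c(0)=\Gamma_c(-1)=0$, equation (B.5) gives $|e^{-\Gamma_c(t)}-1|\le Cr\omega\,m(t)$. Also, $1-e^{-\rho t(t+1)}\ge(1-e^{-\rho})m(t)$. Taking $\lambda=Cr\omega/(1-e^{-\rho})$ therefore yields $0\le\Gamma\le O(r\omega)$ outside $[-1,0]$.

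Choose $r$ so that this bound is at most $\eta$ and $2\pi^2\sigma^2\sim\log(1/\eta)$. The mixed pair then belongs to $\mathcal G(\rho,\eta)$, and its profile at $\varepsilon$ is $(1-\lambda)\delta_{P_c\|Q_c}(\varepsilon)$. Choosing $c$ with $\theta=1/2$ or $\theta=0$ in (B.6) attains the two expansions. ∎
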